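# A Fourth-Power Information Threshold for Nonquadratic Models in High-Dimensional Linear Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic, fractional, and tensor models are designed to carry more information than a quadratic model. We study how much information is needed to lower the worst-case number of iterations for finding an $\epsilon$-stationary point of a nonconvex problem with $n$ degrees of freedom. A method may be randomized and may use unlimited memory and arithmetic. In each iteration it reads one batch of $N$ arbitrary linear functionals of the objective. Suppose that the initial gap and the derivatives of orders $2,\dots,p+1$ are bounded, where $p\ge3$ is fixed, and that $\epsilon$ is small. We prove that the optimal number of iterations is $\Theta(\epsilon^{-4/3})$ throughout the range $\binom{n+2}{2}\le N\le(\epsilon^{40}n)^4$. For $3\le q\le p$, it is $\Theta(\epsilon^{-1-1/q})$ throughout the range $\binom{n+q}{q}\le N\le(\epsilon^{40}n)^{q+1}$. These ranges are nonempty once $n$ exceeds a fixed power of $1/\epsilon$. The lower bounds use no complexity assumption, and the functionals need not be local.

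## 1. Introduction

The problem studied here is

$$\min_{x\in\mathbb R^{\bar n}} f(x)\qquad\text{s.t.}\quad A^\top x=b, \tag{1}$$

where $f$ is smooth and possibly nonconvex, and $A\in\mathbb R^{\bar n\times\bar m}$ has full column rank. The number of degrees of freedom is $n=\bar n-\bar m$.

A trust region method collects information about $f$, builds a model, and computes a step. Davidon [1] introduced the conic model in order to use information that a quadratic model cannot hold. Schnabel and Chow [2] added low-rank tensors for the same purpose. In [3], Zhu, Ni, Zhang, and Yang treated (1) with the fractional model

$$\psi(s)=\vartheta(s)\,g^\top s+\tfrac12\vartheta(s)^2\,s^\top Bs,\qquad \vartheta(s)=\frac{1+a_3^\top s}{(1-a_1^\top s)(1-a_2^\top s)}, \tag{2}$$

which has $3n$ parameters more than a quadratic model. They observed fewer iterations than with the conic model. This leads to the question of the present paper: *how much information must a model receive in each iteration before it needs fewer iterations, in order of magnitude, than are possible with quadratic models?*

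Earlier results mainly concern derivatives at points. Cubic regularization [4] finds an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations. Taylor models of order $p$ need $O(\epsilon^{-1-1/p})$ iterations when the $p$th derivative is Lipschitz [5]. In [6], Carmon et al. proved that this is optimal for that class, and Zhou et al. [7] extended the bound to polynomially many point queries per iteration. These bounds come from limited smoothness. Their exponent tends to $1$ as $p$ grows, and they do not distinguish small models from large ones. Bounds that persist under high smoothness are known for deterministic gradient methods [8, 9]. In the opposite direction, extra smoothness accelerates Hessian methods on convex problems (see [10, 11]). Finite differences can also replace the highest derivative, at a cost that depends on the dimension [12].

We answer the question in high dimension, without restricting the form of the model. Following information-based complexity [13], we count the linear functionals of $f$ that a method reads. These include values, entries of derivatives, tensor sketches, and exact integrals. For every fixed $p\ge3$, the optimal number of iterations is

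$$\Theta(\epsilon^{-4/3})\qquad\text{whenever}\qquad \binom{n+2}{2}\le N\le(\epsilon^{40}n)^4. \tag{3}$$

The left end of this range is the size of one quadratic Taylor model. For $p\ge4$, the count falls to $O(\epsilon^{-5/4})$ at $N=\binom{n+4}{4}$. Thus the first improvement occurs at about $n^4$ measurements per iteration. We locate all later improvements in the same sense.

The lower bound is the main contribution. Its proof uses a chain of hidden directions, as in [6], whose links are noisy rank-one tensors, as in [14]. Two difficulties arise.

First, the chain must have no premature stationary points, although its derivatives of high order must stay bounded after rescaling. We arrange this with recursively sketched polynomial features [15], enforced by quartic penalties. Penalties are used to encode computations in [16] as well.

Second, a method can collect a large amount of information about every link in every iteration. Truncated likelihood ratios were used for adaptive matrix problems in [17, 18], where they give roughly logarithmically many rounds. We combine them with a structural estimate for tensor measurements. This shows that a method advances only a bounded number of links per iteration, already in polynomial dimension.

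Section 2 removes the constraints and states the theorems. Section 3 gives the algorithms for the upper bounds. Section 4 constructs the hard functions, and Section 5 proves the lower bound. Section 6 compares classes of models.

## 2. The Reduced Problem and the Main Theorems

Let $x_0$ be feasible, and let the columns of $Q_2$ be an orthonormal basis of the null space of $A^\top$. Then (1) is equivalent to minimizing $\tilde f(u)=f(x_0+Q_2u)$ over $\mathbb R^n$, and $\nabla\tilde f$ is the reduced gradient. A linear functional of $\tilde f$ is a linear functional of $f$. Conversely, any $\tilde f$ arises from $f(x)=\tilde f(Q_2^\top(x-x_0))$, which depends linearly on $\tilde f$. Hence all bounds below hold for every given pair $A,b$. From now on we write $f$ for the reduced function.

The symbol $\|\cdot\|$ denotes the Euclidean norm, also for matrices and tensors. The norm of a multilinear form is $\|\cdot\|_{\rm op}$.

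**Definition 1.** The class $\mathcal F_p$ consists of the functions $f\in C^{p+1}(\mathbb R^n)$ such that

$$f(0)-\inf f\le1,\qquad \|\nabla^jf(x)\|_{\rm op}\le1\quad(x\in\mathbb R^n,\ 2\le j\le p+1). \tag{4}$$

A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$.

**Definition 2.** A *measurement* is a linear functional on the space of $C^{p+1}$ functions with bounded derivatives of orders $2,\dots,p+1$. In each iteration, an *$N$-method* chooses at most $N$ measurements and then receives their values at $f$. After the last iteration it returns a point. Its choices may depend on all earlier answers and on a random seed. They are defined for all histories and are measurable; for a functional, this refers to its value at each fixed function.

Let $\mathcal K_p(\epsilon,n,N)$ be the least number of iterations with which some $N$-method returns an $\epsilon$-stationary point with probability at least $1/2$ for every $f\in\mathcal F_p$.

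**Theorem 3.** *Fix integers $p\ge1$ and $k\ge4$, and put $\nu=\min\{p,k-1\}$. There are $c,\epsilon_0>0$, depending only on $p$ and $k$, with the following property. Suppose that*

$$0<\epsilon\le\epsilon_0,\qquad 1\le N\le(\epsilon^{40}n)^k. \tag{5}$$

*Then, for every $N$-method with at most $c\,\epsilon^{-1-1/\nu}$ iterations, there is a function $f\in\mathcal F_p\cap C^\infty$ on which the method returns an $\epsilon$-stationary point with probability at most $e^{-1/\epsilon}$.*

**Theorem 4.** *Fix integers $p\ge1$ and $q\ge2$. Put $k=\max\{q,3\}+1$ and $\nu=\min\{p,k-1\}$. For all sufficiently small $\epsilon$,*

$$\binom{n+q}{q}\le N\le(\epsilon^{40}n)^k\quad\Longrightarrow\quad \mathcal K_p(\epsilon,n,N)=\Theta(\epsilon^{-1-1/\nu}). \tag{6}$$

*The constants depend only on $p$ and $q$. The upper bound holds in every dimension. It is attained by a deterministic method that reads the derivatives of orders $0,\dots,q$ at one point per iteration.*

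## 3. The Quadratic Model Algorithm and the Upper Bounds

Suppose first that $\nu\le q$. The upper bound is then that of [5], and we recall the argument. At the current point $x$, let $s$ minimize the Taylor polynomial of degree $\nu$ plus $2\|s\|^{\nu+1}/(\nu+1)!$. Taylor's theorem gives

$$f(x)-f(x+s)\ge\frac{\|s\|^{\nu+1}}{(\nu+1)!},\qquad \|\nabla f(x+s)\|\le\frac{3\|s\|^\nu}{\nu!}.$$

Hence each step reaches an $\epsilon$-stationary point or lowers $f$ by $\Omega(\epsilon^{1+1/\nu})$.

The only other case is $q=2$, $p\ge3$. Here we run a proximal Newton iteration and turn any threat to its convergence into descent. This principle comes from Carmon et al. [19], and the use of third-order smoothness by a Hessian method goes back to Nesterov [10]. Nonconvex Hessian methods under this assumption are also studied in [20]. We claim no priority for the rate, and give a proof to keep Theorem 4 self-contained.

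**Algorithm 5.**

*Step 0.* Given $\epsilon\in(0,1)$, set $r=\epsilon^{1/3}$, $\gamma=1/200$, and $x=0$. To *accept* $s$ means to replace $x$ by $x+rs$ and go to Step 1.

*Step 1.* Put $\varphi(s)=r^{-4}(f(x+rs)-f(x))$. If $\nabla^2\varphi(0)$ has a unit eigenvector $v$ with eigenvalue at most $-1$, accept the better of $\pm v$.

*Step 2.* Put

$$M=\nabla^2\varphi(0)+2I,\qquad \Psi(y)=\varphi(M^{-1/2}y)+\|M^{-1/2}y\|^2. \tag{7}$$

To accept $y$ means to accept $s=M^{-1/2}y$. If $\|\nabla\Psi(0)\|>\gamma$, put $v=-\nabla\Psi(0)/\|\nabla\Psi(0)\|$, and accept whichever of $y=\gamma v/2$ and $y=-\gamma v$ gives the smaller $\Psi$. Otherwise set $i=0$ and $y_0=0$.

*Step 3.* If $x+rM^{-1/2}y_i$ is $\epsilon$-stationary, return it. Otherwise compute $d_i=-\nabla^2\Psi(y_i)^{-1}\nabla\Psi(y_i)$ and $v=d_i/\|d_i\|$. Let $w$ be a unit eigenvector of $\nabla^2\Psi(v)-I$ for an eigenvalue of largest modulus.

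*Step 4.* If one of the six points $y=\pm v$, $y=\pm v\pm w$ satisfies $\Psi(y)\le-2^i$, accept it. Otherwise set $y_{i+1}=y_i+d_i$, increase $i$ by one, and go to Step 3.

**Theorem 6.** *If $f\in\mathcal F_3$, then Algorithm 5 returns an $\epsilon$-stationary point after $O(\epsilon^{-4/3})$ evaluations of $(f,\nabla f,\nabla^2f)$. The constant is absolute.*

*Proof.* We have $\|\nabla^4\varphi\|_{\rm op}\le1$. Thus a step accepted in Step 1 satisfies $\varphi\le-1/2+1/24$.

In Step 2 we have $M\succeq I$. Hence $\nabla^2\Psi(0)=I$, $\|\nabla^4\Psi\|_{\rm op}\le1$, and $\varphi(M^{-1/2}y)\le\Psi(y)$. Suppose that Step 2 accepts, and put $a=\gamma/2$. The cubic Taylor terms cancel in the combination

$$8\Psi(av)+\Psi(-2av)\le-6a\|\nabla\Psi(0)\|+6a^2+a^4\le-5a^2.$$

So this step also lowers $\varphi$ by an absolute constant.

We show by induction that, whenever Step 3 is reached,

$$\|\nabla\Psi(y_i)\|\le\gamma4^{-i},\quad \|\nabla^2\Psi(y_i)-I\|_{\rm op}\le72\gamma(1-2^{-i}),\quad \|y_i\|\le3\gamma(1-4^{-i}). \tag{8}$$

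This is true for $i=0$, and it implies $\|d_i\|\le2\gamma4^{-i}$. Let $\mathsf T=\nabla^3\Psi(0)$. Each test point $z$ has norm at most $2$, so $\Psi(\pm z)\le3\pm\mathsf T[z]^3/6$. If Step 4 does not accept, then $|\mathsf T[z]^3|\le24\cdot2^i$ at all test points. The identity

$$6\mathsf T[v,w,w]=\mathsf T[v+w]^3+\mathsf T[v-w]^3-2\mathsf T[v]^3$$

gives $|\mathsf T[v,w,w]|\le16\cdot2^i$. Since $\|\nabla^2\Psi(v)-I-\mathsf T[v]\|_{\rm op}\le1/2$, the choice of $w$ yields $\|\mathsf T[v]\|_{\rm op}\le16\cdot2^i+1$. Therefore

$$\|\nabla^3\Psi(y)[v]\|_{\rm op}\le18\cdot2^i\qquad(\|y\|\le1). \tag{9}$$

Along $d_i$ the Hessian changes by at most $36\gamma2^{-i}$. Moreover, $\|\nabla\Psi(y_{i+1})\|\le9\cdot2^i\|d_i\|^2\le\gamma4^{-i-1}$. This proves (8).

By (4), (7), and (8),

$$\|\nabla\varphi(M^{-1/2}y_i)\|\le(r^{-2}+2)^{1/2}\|\nabla\Psi(y_i)\|+6\gamma.$$

The algorithm stops when the left side is at most $1$. Thus $d_i\ne0$ whenever it is used, and $i$ never exceeds $O(1+\log(1/\epsilon))$. A pass that accepts in Step 4 at index $i$ costs $O(i+1)$ evaluations and lowers $f$ by at least $2^ir^4$. The total decrease is at most $1$, so all accepting passes together cost $O(r^{-4})$. The final pass costs $O(1+\log(1/\epsilon))$. ∎

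## 4. The Family of Hard Objective Functions

Fix $k\ge4$. The functions will have $T$ blocks of variables and $T$ links. Link $j$ joins the blocks in

$$B_j=\{i:\ \max(1,j-k+1)\le i\le j\}.$$

Block $i$ has a hidden unit vector $u_i\in\mathbb R^d$. In this section, $C$ and $c$ denote positive constants that depend only on $k$. They are independent of $d$, $T$, and the parameters $\eta,\zeta,K_0,R$ introduced below.

We first describe an ideal chain. Choose a polynomial $h(a)=\sum_{m=1}^D\beta_ma^m$ such that

$$h'>0\text{ on }[-2,2],\qquad h(-2)\ge-\frac1{2k3^k},\qquad h(1)\ge1,\qquad h(2)\le3. \tag{10}$$

To obtain it, take a positive continuous function that equals $5/4$ on $[0,2]$ and has integral less than $1/(2k3^k)$ over $[-2,0]$. Approximate it uniformly by a polynomial and integrate from $0$.

Put $\beta=\min\{1,\frac14\min_{[-2,2]}h'\}$. For $L=2^H$, define

$$U(\rho)=\sum_{m=1}^D(\rho^2/2)^{mL},\qquad G(x_1,\dots,x_T)=\sum_{i=1}^TU(\|x_i\|)-\sum_{j=1}^T\prod_{i\in B_j}h(u_i^\top x_i). \tag{11}$$

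**Lemma 7.** *There is $L=2^H\ge k$, depending only on $k$, such that the following holds. If $\|\nabla_{x_i}G\|\le\beta$ for all $i$, then $\|x_i\|\le2$ and $u_i^\top x_i\ge1$ for all $i$.*

*Proof.* Let $\rho=\max_i\|x_i\|$. If $\rho\ge2$, the gradient in a block of largest norm gives $L\rho^L\le U'(\rho)\le1+C\rho^{kD}$, with $C$ independent of $L$. This is impossible for large $L$. We also take $L$ so large that $U'<\beta$ on $[0,6/5]$.

Assume that $u_l^\top x_l\ge1$ for all $l<i$. We have

$$\nabla_{x_i}G=U'(\|x_i\|)\frac{x_i}{\|x_i\|}-\kappa_i\,h'(u_i^\top x_i)\,u_i,\qquad \kappa_i=\sum_{j:\,i\in B_j}\ \prod_{l\in B_j\setminus\{i\}}h(u_l^\top x_l),$$

where the first term is zero at $x_i=0$. The summand with $j=i$ is at least $1$. By (10), each other summand is at least $-1/(2k)$. Hence $\kappa_i\ge1/2$.

The first term of the gradient is therefore within distance $\beta$ of $\mu u_i$ for some $\mu\ge2\beta$. Its norm is at least $\beta$, so $\|x_i\|>6/5$. Its angle with $u_i$ is at most $\pi/6$, so $u_i^\top x_i\ge\frac65\cdot\frac{\sqrt3}2>1$. Induction completes the proof. ∎

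We fix this $L$. The degree of $G$ is too high for our purpose. We shall lower it to $k$ while enlarging the dimension by only a constant factor.

**Lemma 8.** *For $\eta\in(0,1)$ and all $d_1,d_2$, there is a bilinear map $W:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R^{d_3}$ with $d_3\le C\eta^{-2}(d_1+d_2)$ such that, for all unit vectors,*

$$|\langle W(v,x),W(v',x')\rangle-\langle v,v'\rangle\langle x,x'\rangle|\le\eta. \tag{12}$$

*Proof.* Give $W$ independent $\mathcal N(0,1/d_3)$ entries. For fixed unit vectors, Bernstein's inequality shows that the error exceeds $\eta/2$ with probability at most $2e^{-c\eta^2d_3}$. The error is a four-linear form, so its norm is at most twice its maximum on a product of $1/8$-nets. Such a product can be chosen with at most $17^{2(d_1+d_2)}$ points. A union bound proves the claim. ∎

Using such maps, define the features

$$\phi_1(x)=x,\qquad \phi_m(x)=W_m(\phi_{m-1}(x),x)\quad(2\le m\le D).$$

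The vector $\phi(x)=(\phi_1(x),\dots,\phi_D(x))$ lies in a space $Z$ with $d\le\dim Z\le C\eta^{-2D}d$. We have $\|W_m(v,x)\|\le2\|v\|\|x\|$. Apply (12) inductively to the multilinear maps whose diagonals are the $\phi_m$. This gives

$$\langle\phi_m(x),\phi_m(x')\rangle=\langle x,x'\rangle^m+O(\eta). \tag{13}$$

The error is the diagonal of a multilinear form of norm at most $C\eta$. Thus (13) also holds for first derivatives, on every fixed ball and uniformly in $d$.

For $u$ on the unit sphere, put

$$w(u)=(\beta_m\phi_m(u))_{m=1}^D,\qquad \omega(u)=w(u)-\mathbb Ew,\qquad S_j=\bigotimes_{i\in B_j}\omega(u_i), \tag{14}$$

where the mean is over the uniform distribution. The map $\omega$ is bounded by $C$, is $C$-Lipschitz, and has mean zero. Applying (13) to two independent uniform vectors gives $\|\mathbb Ew\|^2\le C(\eta+d^{-1/2})$. Therefore, again with first derivatives in $x$ on fixed balls,

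$$\langle\omega(u),\phi(x)\rangle=h(u^\top x)+O(\eta^{1/2}+d^{-1/4}). \tag{15}$$

Now we make the features independent variables. One block is $y=(z,\xi)$, where $z=(z_1,\dots,z_D)\in Z$ and $\xi=(\xi_{m,\alpha})\in\mathbb R^{D\times H}$. Let $e(y)$ be the vector of all residuals

$$z_m-W_m(z_{m-1},z_1)\ \ (m\ge2),\qquad \xi_{m,1}-2^{-m}\|z_m\|^2,\qquad \xi_{m,\alpha}-\xi_{m,\alpha-1}^2\ \ (\alpha\ge2).$$

For $K_0,R\ge1$, define the quartic polynomial

$$V(y)=K\|e(y)\|^2+\sum_{m=1}^D\xi_{m,H}^2,\qquad K=K_0R^{k-4}. \tag{16}$$

Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\chi(y)=\chi_0(\|y\|^2/R^2)$. Choose $\Lambda=CKR^2\ge1$ so that $V(y)\le\Lambda\|y\|^2$ for $\|y\|\le2R$, and set

$$\tilde V(y)=\chi(y)V(y)+(1-\chi(y))\Lambda\|y\|^2. \tag{17}$$

Then $\tilde V\ge V$ for $\|y\|\le2R$. For arbitrary tensors $Y_j\in Z^{\otimes|B_j|}$, define

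$$F_Y(y^{(1)},\dots,y^{(T)})=\sum_{i=1}^T\tilde V(y^{(i)})-\sum_{j=1}^T\Big\langle Y_j,\ \bigotimes_{i\in B_j}\chi(y^{(i)})z^{(i)}\Big\rangle. \tag{18}$$

This function is $C^\infty$, and it is affine in $Y$. We write $x_i=z_1^{(i)}\in\mathbb R^d$.

Let $\mathcal D$ be the diagonal map that multiplies $z_m$ by $m$ and $\xi_{m,\alpha}$ by $2^\alpha m$.

**Lemma 9.** *For all $y$,*

$$\langle\nabla\tilde V(y),\mathcal Dy\rangle\ge2\tilde V(y), \tag{19}$$

$$\|\xi\|\le C(1+V(y)^{1/2}). \tag{20}$$

*For every $a>0$ there are $K_a,\rho_a\ge1$, depending only on $a$ and $k$, such that*

$$V(y)\ge a\|z\|^k\qquad\text{if }K_0\ge K_a\text{ and }\rho_a\le\|z\|\le2R. \tag{21}$$

*Proof.* Each square in (16) is homogeneous of degree at least $2$ for the weights of $\mathcal D$. Hence (19) holds for $V$, and it also holds for $\|y\|^2$. The remaining term in the derivative of (17) is $\langle\nabla\chi,\mathcal Dy\rangle(V-\Lambda\|y\|^2)$, which is nonnegative. This proves (19).

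We have $|\xi_{m,H}|\le V^{1/2}$ and $\xi_{m,\alpha-1}^2\le|\xi_{m,\alpha}|+V^{1/2}$. Backward induction gives $|\xi_{m,\alpha}|\le1+2V^{1/2}$, and hence (20).

For (21), choose $m$ with $s:=2^{-m}\|z_m\|^2\ge c\|z\|^2$. We may assume $s\ge4$. If one of the $H$ scalar residuals with this $m$ exceeds $s/2$ in modulus, then

$$V\ge Ks^2/4\ge cK_0\|z\|^k.$$

Otherwise $\xi_{m,1}\ge s/2\ge2$, and inductively $\xi_{m,\alpha}\ge\xi_{m,\alpha-1}^2/2\ge s/2$. It follows that $V\ge(s/4)^L\ge c\|z\|^{2k}$. Both cases give (21) for suitable $K_a$ and $\rho_a$. ∎

**Theorem 10.** *There are $\eta,\zeta\in(0,1)$ and $K_0,R_0,d_0\ge1$, depending only on $k$, with the following properties. Suppose that $R\ge R_0$, $d\ge d_0$, and $\|Y_j-S_j\|_{\rm op}\le\eta$ for all $j$. Then*

*(i) $F_Y(0)=0$ and $F_Y\ge-CT$;*

*(ii) $\|\nabla^lF_Y\|_{\rm op}\le C_lR^{k-l}$ everywhere for each $l\ge2$, where $C_l$ depends only on $k$ and $l$;*

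*(iii) every point with $\|\nabla F_Y\|\le\zeta$ satisfies $\|x_T\|\le2$ and $u_T^\top x_T\ge1$.*

*Proof.* Throughout, $\|Y_j\|_{\rm op}\le C$.

(i) Clearly $F_Y(0)=0$. The second sum in (18) is at most $CT+C\sum_i\|\chi(y^{(i)})z^{(i)}\|^k$. Apply (21) with $a$ equal to this constant.

(ii) Substitute $y=R\bar y$ in one term of (18) and divide by $R^k$. The result is built from a fixed cutoff, polynomials with bounded multilinear coefficients, and the quadratic $CK_0\|\bar y\|^2$. Its derivatives of each order $l\ge2$ are bounded independently of $R$ and $d$. Each block occurs in at most $k+1$ terms. Applying the Cauchy–Schwarz inequality to two arguments of the derivative therefore bounds the sum independently of $T$.

(iii) Suppose that $\|\nabla F_Y\|\le\zeta<1$. If $\|y^{(i)}\|\ge2R$, the gradient in block $i$ is $2\Lambda y^{(i)}$, which is too large. So all blocks have norm less than $2R$.

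Put $\rho=\max\{1,\max_i\|z^{(i)}\|\}$. The derivative of $\chi(y)z$ in the direction $\mathcal Dy$ has norm at most $C\|z\|$. Take the inner product of the gradient in block $i$ with $\mathcal Dy^{(i)}$. By (19) and (20),

$$2V(y^{(i)})\le C\rho^k+C\|y^{(i)}\|\le C\rho^k+CV(y^{(i)})^{1/2}.$$

Thus $V(y^{(i)})\le C'\rho^k$ for all $i$, with $C'$ depending only on $k$. If $K_0\ge K_{2C'}$, then (21), applied to a block with largest $\|z^{(i)}\|$, gives $\rho\le\rho_{2C'}$. Consequently

$$\|y^{(i)}\|\le C,\qquad \|e(y^{(i)})\|\le CK_0^{-1/2}\qquad(1\le i\le T).$$

Choose $R_0$ larger than the first bound. Then all cutoffs equal $1$ near the point.

The residual equations are triangular. Hence $y^{(i)}=\Gamma(x_i,e_i)$, where $e_i=e(y^{(i)})$ and $\Gamma$ is a polynomial map. On fixed balls, its first two derivatives are bounded independently of $d$ and $\eta$. In these coordinates,

$$F_Y=K\sum_i\|e_i\|^2+\hat F(x,e),$$

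where $\hat F$ does not involve $K$. By the chain rule, $\|\nabla_{x_i}\hat F(x,e)\|\le C\zeta$. This partial gradient involves at most $2k-1$ blocks, so

$$\|\nabla_{x_i}\hat F(x,0)\|\le C(\zeta+K_0^{-1/2}).$$

Furthermore,

$$\hat F(x,0)=\sum_{i,m}\big(2^{-m}\|\phi_m(x_i)\|^2\big)^L-\sum_j\Big\langle Y_j,\bigotimes_{i\in B_j}\phi(x_i)\Big\rangle.$$

Replace $Y_j$ by $S_j$ and use (13) and (15). We obtain

$$\|\nabla_{x_i}G(x)\|\le C(\zeta+K_0^{-1/2}+\eta^{1/2}+d^{-1/4}).$$

Choose the parameters so that the right side is at most $\beta$, and apply Lemma 7. ∎

## 5. The Measurement Process and the Lower Bound

We now fix $\eta,\zeta,K_0$ as in Theorem 10. Then one block has dimension at most $C_*d$, where $C_*$ depends only on $k$. We assume that $T$ is sufficiently large in terms of $k$, and that

$$d\ge T^{18},\qquad TN\le\theta d^k,\qquad \theta=T^{-36}. \tag{22}$$

Take $u_1,\dots,u_T$ independent and uniform on the sphere, and let

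$$Y_j=S_j+\sigma G_j,\qquad \sigma=\sigma_0d^{-1/2}, \tag{23}$$

where the $G_j$ are independent standard Gaussian tensors. A union bound over $1/(2k)$-nets gives $\|G_j\|_{\rm op}\le C\sqrt d$ with probability at least $1-e^{-d}$. Choose $\sigma_0>0$ depending only on $k$ and small enough. Then the hypothesis on $Y$ in Theorem 10 holds with probability at least $1-Te^{-d}$.

We use three standard facts about the uniform measure on a product of at most $k$ unit spheres in $\mathbb R^d$ (see [21]).

- A $1$-Lipschitz function $g$ satisfies $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{C\lambda^2/d}$.
- A smooth function $g$ satisfies the Poincaré inequality $\operatorname{Var}g\le(C/d)\,\mathbb E\|\nabla g\|^2$.
- The distance to a set of measure at least $1/2$ exceeds $s$ with probability at most $Ce^{-cds^2}$.

The next lemma says that an unusually large projection of a product tensor is usually caused by a single factor. The remainder in (26) has tail $e^{-cds}$, which for small $s$ is much less than $e^{-cds^2}$.

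**Lemma 11.** *Let $\omega_1,\dots,\omega_k$ be independent copies of $\omega(u)$, and let $S=\omega_1\otimes\dots\otimes\omega_k$. For every matrix $M$ and every $s>0$,*

$$\mathbb P\{\omega_1^\top M\omega_2>s\|M\|\}\le2e^{-cds}. \tag{24}$$

*For every orthogonal projector $P$ on $Z^{\otimes k}$ of rank at most $\theta d^k$, there are positive semidefinite matrices $Q_1,\dots,Q_k$, depending continuously on $P$, such that*

$$\mathbb P\{\|Q_a^{1/2}\omega_a\|>C\theta^{1/2}+s\}\le Ce^{-cds^2}, \tag{25}$$

$$\mathbb P\Big\{\|PS\|>\sum_{a=1}^k\|Q_a^{1/2}\omega_a\|+C\theta^{1/4}+s\Big\}\le Ce^{-cds}. \tag{26}$$

*Proof.* Since $\omega$ is Lipschitz and centered, $\mathbb Ee^{v^\top\omega}\le e^{C\|v\|^2/d}$. With a standard Gaussian vector $g$, this gives

$$\mathbb Ee^{\lambda\omega_1^\top M\omega_2}\le\mathbb Ee^{C\lambda^2\|M\omega_2\|^2/d}=\mathbb Ee^{\lambda\sqrt{2C/d}\,g^\top M\omega_2}\le\mathbb Ee^{2C^2\lambda^2\|M^\top g\|^2/d^2}.$$

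For $M\ne0$ and $\lambda=cd/\|M\|$, the last expression is at most $2$. This proves (24).

The matrix $\Sigma=\mathbb E\omega\omega^\top$ satisfies $\Sigma\preceq(C/d)I$. Fix $a$, and let $X_\alpha$ be $S$ with its $a$th factor replaced by the $\alpha$th basis vector of $Z$. Define

$$(M_a)_{\alpha\alpha'}=\langle X_\alpha,PX_{\alpha'}\rangle,\qquad Q_a=\mathbb EM_a.$$

Then $0\preceq Q_a\preceq CI$. Independence and the bound on $\Sigma$ give

$$\operatorname{tr}Q_a\le(C/d)^{k-1}\operatorname{rank}P\le C\theta d,\qquad \mathbb E\|Q_a^{1/2}\omega_a\|^2=\mathbb E\|PS\|^2\le C\theta.$$

Lipschitz concentration now proves (25).

For $b\ne a$, let $X_{\alpha\gamma}$ be $X_\alpha$ with its $b$th factor replaced by the $\gamma$th basis vector. The derivative of $(M_a)_{\alpha\alpha'}$ with respect to the $\gamma$th coordinate of $\omega_b$ is

$$\langle X_{\alpha\gamma},PX_{\alpha'}\rangle+\langle X_{\alpha'\gamma},PX_\alpha\rangle.$$

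The tensors $X_{\alpha\gamma}$ are mutually orthogonal and have norm at most $C$. By Bessel's inequality, the squares of all these derivatives sum to at most $C\operatorname{tr}M_a$. Apply the Poincaré inequality to each entry, using that $\omega$ is Lipschitz. This yields

$$\mathbb E\|M_a-Q_a\|^2\le(C/d)\operatorname{tr}Q_a\le C\theta.$$

By Markov's inequality, there is a closed set $\mathcal A$ of measure at least $1/2$ on which

$$\|PS\|\le C\theta^{1/2},\qquad \|Q_a^{1/2}\omega_a\|\le C\theta^{1/2},\qquad \|M_a-Q_a\|\le C\theta^{1/2}\quad\text{for all }a.$$

Consider a point at distance $\rho$ from $\mathcal A$. Mark the quantities at a nearest point of $\mathcal A$ by a superscript $0$, and put $\Delta_a=\omega_a-\omega_a^0$. Then $\|\Delta_a\|\le C\min\{1,\rho\}$. Expanding the tensor product gives

$$\|PS\|\le\|PS^0\|+\sum_a(\Delta_a^\top M_a^0\Delta_a)^{1/2}+C\rho^2\le\sum_a\|Q_a^{1/2}\omega_a\|+C\theta^{1/4}+C\rho^2.$$

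Since $\mathbb P\{C\rho^2>s\}\le Ce^{-cds}$, we obtain (26). ∎

Consider an $N$-method with at most $T$ iterations, applied to a fixed rescaling of $F_Y$. Fix its seed; all estimates will be uniform in the seed. By (18), each answer is a known constant plus $\sum_j\langle A_j,Y_j\rangle$, with known tensors $A_j$.

Let $P_j^t$ be the orthogonal projector onto the span of all tensors $A_j$ used in iterations $1,\dots,t$. Its rank is at most $\theta d^k$. Let $\mathcal H_t$ be the enlarged history consisting of $P_j^sY_j$ for all $j$ and all $s\le t$. It determines the first $t$ batches of answers, and hence also the projectors $P_j^{t+1}$.

For $k\le\ell<T$, let $\mathbb P_\ell$ be the law of the same experiment with $Y_j=\sigma G_j$ for $j>\ell$. Under $\mathbb P_\ell$, the vectors $u_i$ with $i>\ell$ are independent of $(\mathcal H_t,u_1,\dots,u_\ell)$. For a fixed pair $(\ell,t)$, write

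$$S=(S_j)_{j>\ell},\qquad P=\bigoplus_{j>\ell}P_j^t,$$

and let $PY$ refer to the same components.

Given the hidden vectors, each iteration observes the Gaussian noise on a subspace that is determined by the past and orthogonal to all earlier ones. By induction, the unobserved part of the noise remains an isotropic Gaussian on the orthogonal complement. Multiplying the conditional densities shows that the density of $\mathbb P$ with respect to $\mathbb P_\ell$, for the hidden vectors together with $\mathcal H_t$, is

$$\mathcal L(S)=\exp\big(\sigma^{-2}\langle PY,S\rangle-\tfrac12\sigma^{-2}\|PS\|^2\big). \tag{27}$$

The same argument applies to any fixed collection of tensors in place of $S$. Thus (27) has mean $1$ under $\mathbb P_\ell$ for every such collection, conditionally on the hidden vectors. We also have

$$\mathcal L(S)\mathcal L(S')=\mathcal L(S+S')\,e^{\langle S,PS'\rangle/\sigma^2},\qquad \mathcal L(S)^a=\mathcal L(aS)\,e^{a(a-1)\|PS\|^2/(2\sigma^2)}. \tag{28}$$

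The following event expresses that the method has not passed block $\ell$ by iteration $t$:

$$E(\ell,t)=\Big\{\|P_{\ell+1}^tS_{\ell+1}\|^2\le T^{-16},\quad \sum_{j>\ell}\|P_j^tS_j\|^2\le T^{-12}\Big\}. \tag{29}$$

**Lemma 12.** *If an event $\mathcal B$ is determined by $\mathcal H_t$ and the hidden vectors, then*

$$\mathbb P(E(\ell,t)\cap\mathcal B)\le e^{CdT^{-12}}\,\mathbb P_\ell(\mathcal B)^{1/2}. \tag{30}$$

*Let $I\subset\{\ell+k,\dots,T\}$ be a set whose elements differ by at least $k$. If $\mathcal B$ is determined by $\mathcal H_t$ and $(u_i)_{i\in I}$, then*

$$\mathbb P(E(\ell,t)\cap\mathcal B)\le2e^{CdT^{-16}}\,\mathbb P_\ell(\mathcal B)^{1/2}. \tag{31}$$

*The constant does not depend on $I$.*

*Proof.* Write $E=E(\ell,t)$. By (28) and (29),

$$\mathbb E_\ell[\mathcal L(S)^a1_E]\le e^{CdT^{-12}}\qquad(a=2,4). \tag{32}$$

The Cauchy–Schwarz inequality gives (30).

Call an index *free* if it exceeds $\ell$ and is not in $I$. Every $B_j$ with $j\ge\ell+2$ contains two free indices. Indeed, if $B_j$ misses $I$, then $j-1$ and $j$ are free. If $B_j$ meets $I$, then all its elements exceed $\ell$ and exactly one lies in $I$.

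Let $X$ be the conditional mean of $\mathcal L(S)1_E$ under $\mathbb P_\ell$, given $\mathcal H_t$ and the nonfree vectors. Then

$$\mathbb P(E\cap\mathcal B)\le(\mathbb E_\ell X^2)^{1/2}\,\mathbb P_\ell(\mathcal B)^{1/2}.$$

Resample the free vectors independently, keeping $\mathcal H_t$ and the other vectors fixed. Denote the resulting tensors and event by $S'$ and $E'$. Then

$$\mathbb E_\ell X^2=\mathbb E_\ell[\mathcal L(S)\mathcal L(S')1_E1_{E'}]. \tag{33}$$

Let $\mathcal O$ be the event that $\langle S_j,P_j^tS_j'\rangle>T^{-17}$ for some $j\ge\ell+2$.

On $(E\cap E')\setminus\mathcal O$, link $\ell+1$ contributes at most $T^{-16}$ to $\langle S,PS'\rangle$. All other links together contribute at most $T^{-16}$. By (28), this part of (33) is at most $e^{CdT^{-16}}$.

To estimate the other part, condition on $\mathcal H_t$, the nonfree vectors, and the resampled vectors. On $E'$ we have $\|P_j^tS_j'\|\le T^{-6}$. For a given $j\ge\ell+2$, condition also on all but two of the free vectors in $B_j$. Then $\langle S_j,P_j^tS_j'\rangle$ is a bilinear form in two independent copies of $\omega$. Its matrix has Euclidean norm at most $CT^{-6}$. By (24),

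$$\mathbb P_\ell(\mathcal O\cap E')\le2Te^{-cdT^{-11}}.$$

Hölder's inequality and (32) bound this part of (33) by

$$e^{CdT^{-12}}\big(2Te^{-cdT^{-11}}\big)^{1/2}\le1.$$

Hence $\mathbb E_\ell X^2\le2e^{CdT^{-16}}$, and (31) follows. ∎

**Lemma 13.** *There is an integer $J$, depending only on $k$, with the following property. Let $k\le\ell\le T-2kJ$ and $t<T$. The probability that $E(\ell,t)$ holds, while $E(\ell',t+1)$ fails for every $\ell'\in(\ell,\ell+2kJ)$, is at most $CTe^{-T^2}$.*

*Proof.* Apply Lemma 11 to each $P_j^{t+1}$ with $j>\ell$, and denote its matrices by $Q_{j,i}$, $i\in B_j$. They are determined by $\mathcal H_t$. For $i>\ell$, put

$$\mu_i=\max_{j:\,i\in B_j}\|Q_{j,i}^{1/2}\omega(u_i)\|.$$

Under $\mathbb P_\ell$ and given $\mathcal H_t$, these variables are independent. By (22) and (25),

$$\mathbb P_\ell\{\mu_i>s\mid\mathcal H_t\}\le Ce^{-cds^2}\qquad\text{for }s\ge T^{-8}/(2k). \tag{34}$$

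We claim that the following three statements hold on $E(\ell,t)$, apart from an event of probability at most $CTe^{-dT^{-16}}$:

(a) $\|P_j^{t+1}S_j\|\le\sum_{i\in B_j}\mu_i+T^{-8}/2$ for all $j\ge\ell+k$;

(b) $\mu_i\le T^{-7}$ for all $i\ge\ell+k$;

(c) for some $a\in\{1,\dots,J\}$, every $i\in B_{\ell+2ak-1}$ has $\mu_i\le T^{-8}/(2k)$.

For (a), note that $\theta^{1/4}=T^{-9}$. By (26) and (30), each $j$ fails with probability at most $C\exp(CdT^{-12}-cdT^{-8})$.

For (b), use (34) and (31) with $I=\{i\}$. Each $i$ fails with probability at most $C\exp(CdT^{-16}-cdT^{-14})$.

If (c) fails, we can select an index with $\mu_i>T^{-8}/(2k)$ from each of the $J$ sets. There are $k^J$ possible selections, and each is an admissible set $I$ for (31). By independence and (34), the total probability is at most

$$2k^Je^{CdT^{-16}}\big(Ce^{-cdT^{-16}}\big)^{J/2}.$$

The constants in this expression do not depend on $J$. A sufficiently large fixed $J$ therefore proves the claim. Recall also that $dT^{-16}\ge T^2$.

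Suppose now that (a)–(c) hold, and put $\ell'=\ell+2ak-2$. By (a) and (c), $\|P_{\ell'+1}^{t+1}S_{\ell'+1}\|\le T^{-8}$. For $j>\ell'$, every index in $B_j$ is at least $\ell+k$. Hence (a) and (b) give

$$\sum_{j>\ell'}\|P_j^{t+1}S_j\|^2\le(k+1)^2T^{-13}\le T^{-12}.$$

Thus $E(\ell',t+1)$ holds. ∎

*Proof of Theorem 3.* Let $c_0,c_1>0$ be small constants depending on $p$ and $k$. Define $\delta$, $T$, and $d$ by

$$\epsilon=c_0\zeta\delta^\nu,\qquad T=\lfloor c_1\delta^{-\nu-1}\rfloor,\qquad d=\lfloor n/(C_*T)\rfloor.$$

Take

$$f_Y(x)=c_0\delta^{\nu+1}F_Y(x/\delta),\qquad R=\begin{cases}1/\delta,&\nu=k-1,\\ R_0,&\nu=p<k-1,\end{cases} \tag{35}$$

where $f_Y$ does not depend on any unused coordinates of $\mathbb R^n$.

Let $\mathcal G$ be the event that $\|Y_j-S_j\|_{\rm op}\le\eta$ for all $j$. On $\mathcal G$, Theorem 10 gives

$$\|\nabla^lf_Y\|_{\rm op}\le c_0C_l\,\delta^{\nu+1-l}R^{k-l},\qquad f_Y(0)-\inf f_Y\le Cc_0c_1.$$

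In the first case of (35), the powers of $\delta$ cancel. In the second case, $R$ is constant and $\nu+1-l\ge0$ for $l\le p+1$. We can therefore choose $c_0$, and then $c_1$, so that $f_Y\in\mathcal F_p$ on $\mathcal G$ and $T\le\epsilon^{-2}$. Note that $T=\Theta(\epsilon^{-1-1/\nu})$.

By (5), $n\ge\epsilon^{-40}\ge T^{20}$. For small $\epsilon$ it follows that

$$d\ge n/T^2\ge T^{18},\qquad N\le(n/T^{20})^k\le d^kT^{-18k}.$$

Thus (22) holds.

Let the method make $t_0=\lfloor T/(4kJ)\rfloor$ iterations, adding empty ones if necessary. The event $E(k,0)$ always holds. Apply Lemma 13 and a union bound over $(\ell,t)$. With probability at least $1-CT^3e^{-T^2}$, the event $E(\ell,t_0)$ holds for some $\ell\le k+T/2$.

On $\mathcal G$, Theorem 10(iii) shows that success requires the rescaled output to satisfy

$$\|x_T\|\le2,\qquad u_T^\top x_T\ge1.$$

The output is determined by $\mathcal H_{t_0}$. Under $\mathbb P_\ell$ it is independent of $u_T$, so this event has $\mathbb P_\ell$-probability at most $Ce^{-cd}$. By (30), its intersection with $E(\ell,t_0)$ has probability at most $Ce^{-cd}$, with a smaller $c$.

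Sum over $\ell$ and average over the seed. The probability of success together with $\mathcal G$ is at most $CT^3e^{-T^2}$. Since $\mathbb P(\mathcal G)\ge1/2$, some realization in $\mathcal G$ gives a function with success probability at most $2CT^3e^{-T^2}$. This is less than $e^{-1/\epsilon}$ for small $\epsilon$. ∎

*Proof of Theorem 4.* The derivatives of orders $0,\dots,q$ at one point have $\binom{n+q}{q}$ distinct entries. Section 3 gives the upper bound, and uses no derivative of order above $\min\{p,q\}$. Theorem 3 gives the lower bound. ∎

## 6. Comparison of Models

Table 1 lists the first cases of Theorem 4.

**Table 1.** The optimal exponent of $1/\epsilon$ on $\mathcal F_p$.

| Measurements per iteration | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|
| $\binom{n+2}{2}\le N\le(\epsilon^{40}n)^4$ | $3/2$ | $4/3$ | $4/3$ | $4/3$ |
| $\binom{n+4}{4}\le N\le(\epsilon^{40}n)^5$ | $3/2$ | $4/3$ | $5/4$ | $5/4$ |
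| $\binom{n+5}{5}\le N\le(\epsilon^{40}n)^6$ | $3/2$ | $4/3$ | $5/4$ | $6/5$ |

Taking $n$ large in Theorems 3 and 4 gives the following statements about bounds that are independent of the dimension.

**Corollary 14.** *(i) Fix $p\ge4$. No randomized method with $o(n^4)$ measurements per iteration has a dimension-free iteration bound $o(\epsilon^{-4/3})$ on $\mathcal F_p$. With $O(n^4)$ measurements per iteration, the bound $O(\epsilon^{-5/4})$ is attained.*

*(ii) Fix $3\le q\le p$. The optimal dimension-free complexity on $\mathcal F_p$ of randomized methods that evaluate derivatives up to order $q$ is $\Theta(\epsilon^{-1-1/q})$. Thus smoothness beyond the order of the oracle, which helps for $q=2$, does not improve the exponent for any $q\ge3$.*

Part (i) applies to the conic and fractional models (2) under any rule that computes their parameters from derivatives up to order three at $o(n)$ new points per iteration. The rule may use the whole past history, and the subproblem may be solved globally. Part (i) also applies to models built from $o(n^4)$ parallel function values or from $o(n^4)$ sketches of higher derivatives.

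These results concern the order of the worst-case iteration count in high dimension. They are compatible with the savings observed on test problems in [3], and they do not address local convergence rates. If one iteration of a method asks for several successive batches, each batch counts as an iteration here. The exponent $40$ has not been optimized. We have not determined the complexity in the transition ranges between the rows of Table 1, or for $N<\binom{n+2}{2}$.
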